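\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short proof of the odds ratio condition\\ for Simpson's paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knaeble and Chan showed that a dichotomous covariate can produce Simpson's paradox only if its odds ratios with exposure and outcome are large in relation to the observed correlation. This article gives a short, self-contained proof of their theorem. Working with risk differences reduces the argument to a weighted average, the inequality of arithmetic and geometric means, and the symmetry between exposure and outcome. No model is fitted and there are no cases. The proof also strengthens the conclusion, since the correlation may be replaced with the larger of the two observed risk differences. We illustrate the gain with their table on Zika virus infection.
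\end{abstract}

\section{Introduction}
\label{int}
An exposure $X$ and an outcome $Y$ may be positively associated in a population and yet negatively associated at each level of a covariate $W$. This is Simpson's paradox. As \citet{Blyth72} explains, it can arise because the overall risks of the exposed and the unexposed are averages taken with different weights. In this article all three variables take values in $\{0,1\}$.

When $W$ is unmeasured, one asks how strongly it would have to be associated with $X$ and $Y$ to account for the data. The question goes back to \citet{Cornfield59}, who answered it with relative risks. \citet{Schield99} and \citet{Ding14} work with risk differences, and \citet[Theorem 4.1]{Knaeble15} with coefficients of determination. \citet{Knaeble23} give an answer in terms of odds ratios, and their main theorem states that their Odds Ratio Condition is necessary for the paradox. They prove it through a case analysis of a least-squares fit, a formula for a partial regression coefficient, and an estimate for the correlation of a $2\times2$ table.

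Our aim is to prove the same theorem without any of those three steps. Section \ref{meth} fixes notation and Section \ref{res} describes the result. A numerical example is given in Section \ref{app}. Section \ref{dis} compares the argument with earlier ones and credits its ingredients. The complete proof is in the appendix.

\section{Methods}
\label{meth}
For nonconstant dichotomous variables $U$ and $V$, put $p=P(V=1|U=1)$ and $q=P(V=1|U=0)$. The risk difference, the odds ratio, and the coefficient of colligation of \citet{Yule12} are
\[
RD_{UV}=p-q,\qquad OR_{UV}=\frac{p(1-q)}{q(1-p)},\qquad C_{UV}=\frac{\sqrt{OR_{UV}}-1}{\sqrt{OR_{UV}}+1}.
\]
We use the last two only when the table of $(U,V)$ has no empty cell. The odds ratio is the cross-product ratio of that table, so $C_{UV}=C_{VU}$. With $\pi=P(U=1)$ we have
\begin{equation}\label{cov}
\Cov(U,V)=\pi p-\pi\{\pi p+(1-\pi)q\}=\Var(U)\,RD_{UV}.
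\end{equation}
In particular the correlation $r$ satisfies $r(U,V)^2=RD_{UV}RD_{VU}$.

We keep the terminology of \citet{Knaeble23}. Strong Simpson's Paradox means that $RD_{XY}>0$ while
\[
P(Y=1|X=1,W=w)<P(Y=1|X=0,W=w)\qquad\text{for }w=0,1,
\]
the conditioning events having positive probability. The Odds Ratio Condition is
\[
C_{WX}\,C_{WY}>r(X,Y).
\]

\section{Results}
\label{res}
The appendix shows that Strong Simpson's Paradox gives
\[
0<RD_{XY}<RD_{XW}\,RD_{WY}\le C_{WX}\,C_{WY}.
\]
The paradox is unaffected when $X$ and $Y$ trade places, and so
\begin{equation}\label{main}
r(X,Y)\le\max\{RD_{XY},RD_{YX}\}<C_{WX}\,C_{WY}.
\end{equation}
Comparing the outer terms gives the theorem of Knaeble and Chan. The middle term can also be computed from the observed table of $(X,Y)$. By (\ref{cov}), it is a strictly higher threshold than $r(X,Y)$ whenever $X$ and $Y$ have different variances.

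\section{Application}
\label{app}
In the illustrative table of \citet[Table 3]{Knaeble23}, $X$ records evidence of Zika virus infection and $Y$ records a birth defect. The counts with and without a defect are $91$ and $1784$ among the exposed, and $501$ and $16533$ among the unexposed. Thus
\[
RD_{XY}\approx0.0191,\qquad r(X,Y)\approx0.0328,\qquad RD_{YX}\approx0.0563.
\]
Consider a hypothetical covariate with $OR_{WY}=2$, so that $C_{WY}\approx0.1716$. For this covariate to produce Strong Simpson's Paradox, the Odds Ratio Condition requires $OR_{WX}$ to exceed about $2.2$. Inequality (\ref{main}) raises the requirement to about $3.9$.

\section{Discussion}
\label{dis}
The proof of \citet{Knaeble23} is the only earlier proof of the theorem known to us. Its first half derives the Pearson Correlation Condition, $r(X,W)r(W,Y)>r(X,Y)$, from least squares. Its second half bounds each correlation by a coefficient of colligation, by expanding the product of the four marginal totals of a table. The first half can be shortened with the classical decomposition of a covariance into parts within and between strata; see \citet[Corollary 5.4]{Huang26} for a recent application to reversals. That shortcut still leaves the second half to be done.

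Risk differences simplify both halves. They are linear in the conditional risks, so the first half needs only the law of total probability. They are determined by the same two numbers $p$ and $q$ as the odds ratio, so the marginal totals drop out and the second half becomes a difference of two squares. The two correlation inequalities are never used, although both follow from the argument. By (\ref{cov}), multiplying the inequality of Proposition \ref{prop} by $\sqrt{\Var(X)/\Var(Y)}$ gives the Pearson Correlation Condition. Applying Lemma \ref{lem} to both $RD_{UV}$ and $RD_{VU}$ gives $|r(U,V)|\le|C_{UV}|$.

The ingredients have precedents. Proposition \ref{prop} is a one-sided form of the identity $RD_{XY}=RD_{XW}RD_{WY}$, which holds when $X$ and $Y$ are independent given $W$, and which \citet{Ding14} trace to \citet{Cornfield59}. The bound in Lemma \ref{lem} is known in the analysis of case-control studies \citep{King02}. It is also the two-point case of a bound on total variation in terms of Hilbert's projective metric \citep[Section 5]{Cohen23}. Symmetric formulations of the paradox appear in \citet{Samuels93}, and it is classical that a squared correlation is the product of two regression slopes. What this article adds is the combination of these ideas into a direct proof of (\ref{main}). The proof does not rely on any cited result.

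\section*{Appendix: Proofs}

\begin{proposition}\label{prop}
$\text{Strong Simpson's Paradox}\implies RD_{XY}<RD_{XW}\,RD_{WY}$.
\end{proposition}
\begin{proof}
Let $g(w)=P(Y=1|W=w)$. This is an average, with positive weights, of the risks of the exposed and the unexposed at level $w$, so
\[
P(Y=1|X=1,W=w)<g(w)<P(Y=1|X=0,W=w).
\]
Average the left inequality over $W$ given $X=1$, and the right one over $W$ given $X=0$. Since $g(W)=g(0)+RD_{WY}\,W$, we obtain
\[
RD_{XY}<E[g(W)|X=1]-E[g(W)|X=0]=RD_{XW}\,RD_{WY}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem}
If the table of $(U,V)$ has no empty cell, then $RD_{UV}=\theta\,C_{UV}$ for some $\theta\in(0,1]$.
\end{lemma}
\begin{proof}
Put $a=\sqrt{p(1-q)}$ and $b=\sqrt{q(1-p)}$. Then $RD_{UV}=a^2-b^2$ and $C_{UV}=(a-b)/(a+b)$, so we take $\theta=(a+b)^2$. By the inequality of arithmetic and geometric means,
\[
0<a+b\le\frac{p+(1-q)}{2}+\frac{q+(1-p)}{2}=1.\qedhere
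\]
\end{proof}

\begin{theorem}[the theorem of Knaeble and Chan, strengthened]\label{th}
Strong Simpson's Paradox implies \eqref{main}, and hence the Odds Ratio Condition.
\end{theorem}
\begin{proof}
By (\ref{cov}), applied overall and at each level of $W$, the paradox says exactly that
\[
\Cov(X,Y)>0\quad\text{and}\quad\Cov(X,Y|W=w)<0\quad\text{for }w=0,1.
\]
This statement is symmetric in $X$ and $Y$. It also forces both variables to be nonconstant at each level, so the tables of $(X,W)$ and $(W,Y)$ have no empty cell. Proposition \ref{prop} and Lemma \ref{lem} now give
\[
0<RD_{XY}<RD_{XW}\,RD_{WY}=\theta\theta'\,C_{WX}\,C_{WY}
\]
with $\theta,\theta'\in(0,1]$. Hence $0<RD_{XY}<C_{WX}C_{WY}$, and by symmetry $0<RD_{YX}<C_{WX}C_{WY}$. Since $r(X,Y)=\sqrt{RD_{XY}RD_{YX}}$, this proves (\ref{main}).
\end{proof}

\end{document}
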